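# Universal Recoverable Signatures of Optimal Length via Leave-One-Out Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recoverable signature lets anyone reconstruct a signed message from an edited copy. Lin, Shahabi and Song introduced this primitive to make robust watermarks unforgeable. Their construction handles substitutions only. Its length also stays well above the counting bound, because it relies on worst-case list decoding of binary codes.

We meet the counting bound, up to $\varepsilon n$ bits, for a large class of closeness notions at once. One signature of $(\rho+\varepsilon)n$ bits allows public, polynomial-time recovery of an $n$-bit message from *any* set of at most $2^{\rho n}$ candidates described by a nondeterministic automaton with $n^d$ states. An adversary may choose this set after seeing the signature. We obtain optimal rates for Hamming, edit and Euclidean distance. We also obtain publicly decodable binary codes at the Shannon capacity $1-H(\delta)$ against all polynomial-time channels, when the sender has a public key and frames are numbered.

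Security is adaptive and follows from polynomially secure indistinguishability obfuscation and LWE. The main tool is a sketch with many keys whose decoder can be rewritten, with exactly the same behavior, to omit any one key.

## 1 Introduction

A watermark supports attribution only if it survives editing and cannot be attached to unrelated content. Lin, Shahabi and Song [LSS26] obtain both properties by hiding, in each block of generated text, a *recoverable signature* of the previous block. From that signature and a perturbed copy $\zeta$, anyone can compute the original block $y$. The signature has to fit into the entropy of the text, so its length limits how much editing the watermark tolerates.

**Existing guarantees.** Suppose $V$ messages are close to one copy $\zeta$. A signature must then have about $\log V$ bits. For a $\delta$ fraction of substitutions this is $H(\delta)n$, where $H$ is binary entropy. The scheme of [LSS26] uses about $H^{\mathsf{BZ}}(\delta)n$ bits, the redundancy at the Blokh–Zyablov bound. At $\delta=0.1$ the two lengths are $0.47n$ and $0.75n$, and as $\delta\to0$ their ratio grows like $\log(1/\delta)$.

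**The list-decoding barrier.** That scheme signs a syndrome and a hash, and recovers by list decoding. Reaching $H(\delta)$ along this route requires binary codes that are efficiently list-decodable at capacity, which is a major open problem. A secret interleaver would avoid the problem [Lip94]. Here, however, recovery is public, so the adversary holds the decoder.

**Choosing the predicate later: Universality.** The authors of [LSS26] doubt that one closeness predicate can serve all attribution decisions, and they name edit and Euclidean distance as further targets. Ideally the signer would fix only the *amount* of uncertainty to be repaired. The verifier would describe its *shape* after seeing what happened to the text. We show that this is possible at essentially no cost in length.

### 1.1 Our results

Both constructions below assume polynomially secure indistinguishability obfuscation (iO) and learning with errors (LWE).

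**Universal signatures.** The verifier describes its uncertainty by a nondeterministic finite automaton that accepts the candidate originals.

**Theorem 1.1** (Informal version of Theorem 6.1). *For all constants $\rho,\varepsilon,d$ there is a signature scheme with $(\rho+\varepsilon)n$-bit signatures and the following guarantee against efficient adaptive adversaries. Take any automaton with $n^d$ states that accepts the signed message and at most $2^{\rho n}$ strings of length $n$ in all. Then public recovery returns the message. It never returns an unsigned one.*

Call a predicate *finite-state* if its balls are recognized by polynomial-size automata. Theorem 1.1 and the counting bound determine the optimal signature rate of every such predicate.

| Closeness notion | Signature length, up to $\varepsilon n$ |
|---|---|
| $\delta n$ substitutions, $\delta<1/2$ | $H(\delta)n$ |
| $\delta n$ insertions, deletions and substitutions | log of the largest edit ball |
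| Mean squared error $D$ on $P$ pixels | at most $\frac P2\log\big(2\pi e(D+\frac1{12})\big)$ |
| Any finite-state predicate | log of the largest ball |

The thresholds are exact, with no gap between "close" and "far". These signatures fit the watermarking framework of [LSS26] unchanged (Corollary 6.4).

**Codes at capacity.** The method also applies when nothing reaches the receiver intact.

**Theorem 1.2** (Informal version of Theorem 7.1). *For every $\delta<1/2$ there is an efficient binary code of rate $1-H(\delta)-\varepsilon$ that corrects $\delta n$ errors made by any polynomial-time channel. Decoding needs only the sender's public key and the frame number.*

**Limits of universality.** Automata cannot be replaced by black-box language models. Even for $\sqrt n$ bits of uncertainty, that would force signatures of $n-o(n)$ bits (Proposition A.2).

### 1.2 Related work

**Sketches.** The combination of syndromes and hashes in [LSS26] comes from [DORS08, HLTW22]. Published polynomial-time binary list decoding reaches the Blokh–Zyablov bound [GR09], and capacity has recently been reached in subexponential time [LDPC26]. For $k$ edits, Haeupler [Hae19] achieves $O(k\log(n/k))$ bits when the edits are independent of the sketch's coins. Against arbitrary edits, [CJLW18, Hae19] achieve $O(k\log^2(n/k))$ bits. Bauwens and Zimand [BZ19] give universal compression with side information, without efficient decoding.

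**Computationally bounded channels.** Lipton [Lip94] reaches capacity with a shared secret. Micali, Peikert, Sudan and Wilson [MPSW10] need only a sender with a public key and a counter, but inherit the rate of list-decodable codes. So do the seeded codes of Silbak and Wichs [SW25]. Guruswami and Smith [GS16] and Shaltiel and Silbak [SS22] reach capacity when the channel's size is bounded before the code is built.

Lu, Silbak and Wichs [LSW26] study capacity for seeded codes with $\delta<1/4$. They note that not even a heuristic construction had been known, and report progress that starts from secret-key codes. Only part of their abstract was available to us, so we do not attempt a detailed comparison. Theorem 1.2 uses more setup than a seeded code and covers all $\delta<1/2$.

**Borrowed techniques.** Switching between decryption keys under a consistency proof goes back to [NY90, GGH+13]. Ishai et al. [IJLSZ23] combine iO, list decoding and injective one-way functions for wiretap coding, and our handling of a single test follows that idea. Our sampler is an extractor code in the sense of [TZ04], built from [PV05, GUV09]. The random groups resemble fountain codes [Lub02], and the hidden header of Section 7 follows [GS16]. Our contribution is the leave-one-out sketch and its system of tests, which make key switching cost $\varepsilon n$ bits instead of a second sketch.

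## 2 Technical Overview

### 2.1 From a secret decoder to a public one

Cut $y$ into blocks of $O(\log n)$ bits. An automaton induces a description length, or *cost*, for each block, and the costs sum to about $\rho n$. A constant-size random group of blocks has nearly average cost. Exhaustive search therefore recovers it from a hash of rate slightly above $\rho$.

This requires secret groups, since otherwise the adversary concentrates the cost on a few of them. So we encrypt the groups and publish an obfuscated decoder. The difficulty is that iO is only guaranteed to hide a key if some *equivalent* program does without it.

We use $M$ thin phases with independent keys $\kappa_1,\dots,\kappa_M$. Each covers a $\theta$ fraction of the blocks. Phase $p$ hashes at rate about $\rho(1-\theta)^{p-1}$, because earlier phases have revealed some of its blocks. The total is about $\rho n$ bits. Any one phase can be skipped, which gives $M$ decoders, each missing one key.

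### 2.2 Making the decoders equivalent

These decoders fail on different rare inputs. We make them all reject whenever one of a common set of tests fires. Decoder $k$ must then evaluate tests that involve the key it lacks.

A test is *listable* in $\kappa_k$ if one can efficiently list all values of $\kappa_k$ that make it fire. The decoder compares this list with a one-way image of $\kappa_k$. By the same token, an adversary who triggers the test inverts that image.

The natural test asks whether many groups fail. It is not listable, since an adversary who knows the other keys can trigger it for most values of $\kappa_k$. Instead we bound the failure rate by a multilinear function of the phases and test each term of its Hoeffding decomposition separately. Every term is centered in *each* key it involves, whatever the other keys are. This is what makes it listable.

No hybrid hardwires the message into the program, so adaptive security needs no complexity leveraging.

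### 2.3 Discussion

These are feasibility results. The running times are polynomials of very large degree, and the additive $\varepsilon n$ restricts optimality to constant rates. We do not obtain property-preserving hashes, in which both inputs are compressed. Removing iO, or the frame number in Theorem 1.2, is left open.

## 3 Definitions

**Notation.** Logarithms are binary and $n=n(\lambda)\ge\lambda$ is a polynomial. Adversaries are non-uniform and run in polynomial time. "Overwhelming probability" means $1-\mathrm{negl}(\lambda)$, and inequalities are for large $\lambda$. We write $\Pi$ for the set of message–signature pairs returned by the signing oracle. We assume that block and segment lengths divide $n$, which affects rates by $o(1)$.

**Definition 3.1** (Recoverable signature [LSS26]). A scheme $(\mathsf{Gen},\mathsf{Sign},\mathsf{Rec})$ is *$\Phi$-recoverable* if the following holds with overwhelming probability, for every adversary that receives $\mathsf{pk}$ and a signing oracle and outputs $(\zeta,\sigma)$. For all $y\in\{0,1\}^n$,
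$$\mathsf{Rec}(\mathsf{pk},\zeta,\sigma)=y\iff (y,\sigma)\in\Pi\ \text{ and }\ \Phi(\zeta,y)=1 .$$

For a nondeterministic automaton $\Gamma$, let $\mathcal L(\Gamma)$ be the set of $n$-bit strings it accepts.

**Definition 3.2** (Finite-state predicate). A predicate $\Phi$ is *finite-state* if a polynomial-time algorithm maps $\zeta$ to an automaton $\Gamma_\zeta$ with $n^{O(1)}$ states and $\mathcal L(\Gamma_\zeta)=\{y:\Phi(\zeta,y)=1\}$. For any predicate, put $V_\Phi=\max_\zeta|\{y:\Phi(\zeta,y)=1\}|$.

**Definition 3.3** (Universal signature). A scheme is *$(\rho,d)$-universal* if the following hold with overwhelming probability, for every adversary as above that outputs $\sigma$ and an automaton $\Gamma$ with at most $n^d$ states.

- *Robust recovery.* If $(y,\sigma)\in\Pi$, $y\in\mathcal L(\Gamma)$ and $|\mathcal L(\Gamma)|\le2^{\rho n}$, then $\mathsf{Rec}(\mathsf{pk},\Gamma,\sigma)=y$.
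- *Unforgeable recovery.* If $\mathsf{Rec}(\mathsf{pk},\Gamma,\sigma)=y\ne\bot$, then $(y,\sigma)\in\Pi$ and $y\in\mathcal L(\Gamma)$.

**Hints.** Write $y=(y_1,\dots,y_N)$ in blocks of $b$ bits, so $n=Nb$. A *hint* is a list $c$ of tables $c_i:\{0,1\}^b\to\{0,\dots,b+1\}$ with $\sum_u2^{-c_i(u)}\le1$ for each $i$. The *cost* of $y$ is $c(y)=\sum_ic_i(y_i)$.

**Lemma 3.4.** *From an automaton $\Gamma$ with $r$ states one can compute, in time $\mathrm{poly}(r,n,2^b)$, a hint with $c(y)\le\log|\mathcal L(\Gamma)|+N(2\log r+2)$ for all $y\in\mathcal L(\Gamma)$.*

*Proof.* Let $A_{s,s'}$ be the set of blocks that can lead from state $s$ to state $s'$. Let $a(u)$ be the smallest size of such a set containing $u$, or $\infty$ if there is none. Then $\sum_u1/a(u)\le r^2$. Hence
$$c_i(u)=1+\min\{b,\lceil\log(r^2a(u))\rceil\}$$
is a hint. Suppose an accepting path for $y$ visits $s_0,\dots,s_N$ at the block boundaries. Then $\prod_iA_{s_{i-1},s_i}\subseteq\mathcal L(\Gamma)$, so $\sum_i\log a(y_i)\le\log|\mathcal L(\Gamma)|$. ∎

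## 4 Preliminaries

**Cryptographic tools.** An indistinguishability obfuscator $\mathsf{iO}$ preserves functionality and maps equivalent circuits of equal size to indistinguishable distributions [GGH+13, JLS21]. We also use the following standard consequences of iO and LWE:

- perfectly correct public-key encryption and puncturable pseudorandom functions [SW14];
- collision-resistant hashing and strongly unforgeable signatures;
- a keyed one-way function $\mathsf{OW}$ on $\{0,1\}^\lambda$ that is injective with overwhelming probability [BPW16].

We write $\mathsf{Pad}(\tau)$ for the string whose $i$th bit is a pseudorandom function with key $\tau$ evaluated at $i$.

**Fact 4.1** (Short proofs, after [GGI+15]). *Assume LWE. A relation computed by polynomial-size circuits of depth $D$, with $\ell$-bit witnesses, has a non-interactive proof system with proofs of length $\mathrm{poly}(\lambda,D,\ell)$. With overwhelming probability over the reference string, no false statement has an accepting proof. Zero knowledge holds for a statement chosen after the reference string.*

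We recall the construction. The prover encrypts the witness under a fresh key for perfectly correct leveled homomorphic encryption [BV11]. Both parties evaluate the relation on the ciphertext deterministically. The prover then shows that the key and ciphertext are well formed and that the result decrypts to $1$. This short statement is proved with the statistically sound system of [PS19].

**Reed–Solomon syndromes.** A vector of at most $2^w$ symbols of $w$ bits has an $\mathbb F_2$-linear syndrome of $t$ symbols. With it one can efficiently correct $t$ erasures or $\lfloor t/2\rfloor$ errors.

**Concentration.** Let a function of $t$ independent variables be $\Lambda$-Lipschitz in the Hamming metric. By McDiarmid's inequality, it exceeds its mean by $a$ with probability at most $\exp(-2a^2/(t\Lambda^2))$. A Lipschitz function from a subset into an interval extends to the whole space, with the same constant and interval.

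## 5 Leave-One-Out Sketches

This section uses no computational assumptions.

**Theorem 5.1.** *Fix $\rho,\varepsilon>0$ with $\rho+\varepsilon<1$. There is a constant $M$ such that, if $n\ge\lambda^{3M+6}$ and $\log n\le b=O(\log n)$, one can efficiently sample public tables that determine:*

- *linear maps $S_0$ and $S_k^\kappa$ on $\mathbb F_2^n$, for $k\in[M]$ and $\kappa\in\{0,1\}^\lambda$;*
- *a test on $(y,c,(\kappa_j)_{j\in T})$ for each nonempty $T\subseteq[M]$;*
- *decoders $\mathsf{Dec}_1,\dots,\mathsf{Dec}_M$.*

*All run in deterministic polynomial time, and $(\kappa,y)\mapsto S_k^\kappa y$ has depth $\lambda^{O(1)}$ with an absolute exponent. With overwhelming probability over the tables, the following hold for all messages $y$, hints $c$ and keys.*

1. **Length.** *The strings $S_0y,S_1^{\kappa_1}y,\dots,S_M^{\kappa_M}y$ have at most $(\rho+\varepsilon)n$ bits in total.*
2. **Listability.** *For $k\in T$, given $y$, $c$ and the other keys, one can list in deterministic polynomial time all $\kappa_k$ for which test $T$ fires.*
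3. **Decoding.** *If $c(y)\le\rho n$ and no test fires, then every $\mathsf{Dec}_k$ computes $y$ from $c$, $S_0y$ and $(\kappa_j,S_j^{\kappa_j}y)_{j\ne k}$.*

### 5.1 Samplers with listable bad keys

**Lemma 5.2.** *Let $M\ge1$ be constant and $\xi=\lambda^{-M}$. Let $q$ be the power of two in $[\lambda^{M+3},2\lambda^{M+3})$. Let $\Omega$ have polynomial size, and let $m\ge\lambda^{3M+5}$ be a polynomially bounded multiple of $q$. A random polynomial-size table defines a map $\mathsf{Samp}:\{0,1\}^\lambda\to\Omega^m$ of depth $\lambda^{O(1)}$ such that:*

*(a) For each fixed key, the $m$ outputs are independent and uniform.*

*(b) With overwhelming probability, for every $f:\Omega\to[-1,1]$ given as a table, one can list in deterministic polynomial time all keys whose sample average of $f$ differs from $\mathbb E f$ by more than $\xi$.*

*Proof.* Choose a constant $s$ with $\lambda^s>2|\Omega|$, and an irreducible $E\in\mathbb F_q[X]$ of degree $\lambda$. Read $\kappa$ as a polynomial of degree below $\lambda$ and put $P_i=\kappa^{\lambda^i}\bmod E$ for $0\le i<s$.

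The table has one row for each element of $\mathbb F_q^{s+1}$. Each row holds $m'=m/q\ge\lambda^{2M+1}$ independent uniform elements of $\Omega$. The sample for $\kappa$ concatenates the rows $(x,P_0(x),\dots,P_{s-1}(x))$ for $x\in\mathbb F_q$. This gives (a). The $P_i$ take time $\mathrm{poly}(\lambda,s,\log q)$ and the lookups are parallel, which gives the depth bound.

Call a row *deviant* for $f$ if its average differs from $\mathbb Ef$ by more than $\xi/2$. Suppose $|\Omega|$ rows deviate upward. Their joint excess is linear in $f$, so it also exceeds $\xi/2$ for some $\pm1$-valued function. By Hoeffding's inequality and a union bound, this has probability at most
$$\big(2q^{s+1}e^{-m'\xi^2/8}\big)^{|\Omega|}=\mathrm{negl}(\lambda).$$
Applying this to $f$ and $-f$, we may assume that every $f$ has fewer than $2|\Omega|$ deviant rows.

Given $f$, interpolate a nonzero $Q(Y_0,\dots,Y_{s-1})$, with individual degrees below $\lambda$, that vanishes on the last $s$ coordinates of every deviant row index. A key that deviates by more than $\xi$ uses more than $\xi q/4>s\lambda^2$ deviant rows. The polynomial $Q(P_0(X),\dots,P_{s-1}(X))$ has degree below $s\lambda^2$, so it is zero.

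Thus $\kappa$ is a root, in the field $\mathbb F_q[X]/E$, of $Q(Y,Y^\lambda,\dots,Y^{\lambda^{s-1}})$. This polynomial is nonzero and has degree below $\lambda^s$. In characteristic two, Berlekamp's algorithm finds its roots in deterministic polynomial time. Check each root directly. ∎

### 5.2 The sketch

Set
$$K=\lceil\ln(8/\varepsilon)\rceil+1,\qquad \alpha=\frac{\varepsilon}{8K},\qquad g=\Big\lceil\frac{32}{\alpha^3}\Big\rceil,\qquad M=\Big\lceil\frac{32K^2g^2}{\alpha}\Big\rceil .$$
Let $m$ be the largest multiple of $q$ with $\theta:=mg/N\le K/M$. Then
$$m\ge\lambda^{3M+5},\qquad \theta(M-1)\ge K-1,\qquad g\theta\le\alpha/32,\qquad Mg^2\theta^2\le\alpha/32 .$$

A *cell* is a pair $(G,h)\in\Omega=[N]^g\times\mathbb F_{2^{gb}}$. We view $y_G=(y_{G_1},\dots,y_{G_g})$ as a field element. Phase $p\in[M]$ consists of the $m$ cells sampled by $\kappa_p$, using its own table from Lemma 5.2. Put
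$$r_p=gb\big(\rho(1-\theta)^{p-1}+\alpha\big),\qquad \ell_p=\lceil r_p+\alpha gb\rceil\le gb .$$

The string $S_p^{\kappa_p}y$ has two parts:

- the *hash* of each cell, namely the first $\ell_p$ bits of $h\cdot y_G$;
- a Reed–Solomon syndrome of the $m$ values $y_G$ that corrects $\lfloor\alpha m\rfloor$ errors.

The string $S_0y$ is a syndrome of the blocks of $y$ that corrects $\lfloor\varepsilon N/4\rfloor$ erasures. Since $mgb=\theta n$, the total length is at most
$$\sum_{p=1}^M\Big[\theta n\big(\rho(1-\theta)^{p-1}+4\alpha\big)+m\Big]+\frac{\varepsilon n}4\le\rho n+\frac{3\varepsilon n}4+o(n).$$
This proves part 1.

Let $\mathrm{cnt}_j(i)$ count the occurrences of index $i$ in phase $j$. Define
$$t_j(G)=\sum_{a=1}^g\mathrm{cnt}_j(G_a),\qquad W_p(G)=\prod_{j<p}\max\{1,\,2t_j(G)-1\}.$$

**Lemma 5.3** (Regularity). *With overwhelming probability over the tables, the following hold for all keys and all $p\ne k$.*

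- *(R1) Every $\mathrm{cnt}_p(i)$ is at most $\lambda$.*
- *(R2) The average of $W_p(G)-1$ over phase $p$ is at most $\alpha/8$.*
- *(R3) At most an $\alpha/8$ fraction of the cells of phase $p$ have $t_k(G)>0$.*
- *(R4) At most an $\varepsilon/4$ fraction of the indices are missed by all phases other than $k$.*

*Proof.* Fix the keys. The $Mmg$ sampled indices are then independent and uniform. Each count exceeds $\lambda$ with probability at most $\theta^\lambda/\lambda!$, so (R1) fails with probability at most $MN/\lambda!$.

We first bound the means of the other three statistics. If $G$ has distinct entries, the $t_j(G)$ are independent binomials with $\mathbb E[t_j(t_j-1)]\le g^2\theta^2$. Since $\max\{1,2t-1\}\le1+t(t-1)$ for integers $t\ge0$, we get $\mathbb EW_p(G)\le e^{\alpha/32}$. A random $G$ has repeated entries with probability $O(1/N)$, and then $\mathbb EW_p(G)=O(1)$. So the mean in (R2) is at most $\alpha/16$. The mean in (R3) is at most $g\theta\le\alpha/32$. The mean in (R4) is at most $e^{-\theta(M-1)}\le\varepsilon/8$.

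Now take two outcomes that satisfy (R1) and differ in $e$ sampled indices. At most $e+2e\lambda$ cells of phase $p$ either change or contain an index whose count changes. On these outcomes, each statistic therefore lies in $[0,(2g\lambda)^M]$ and is Lipschitz with constant $3\lambda(2g\lambda)^M/m$.

Extend each statistic to all outcomes. The mean of the extension exceeds the original mean by at most $o(1)$. By McDiarmid's inequality, a constant upward deviation has probability $\exp(-\Omega(m/\lambda^{2M+2}))$. This bound and $MN/\lambda!$ both remain negligible after a union bound over the $2^{M\lambda}$ key tuples. ∎

### 5.3 The tests

Fix $y$ and $c$. Consider a cell $(G,h)$ in phase $p$ and a set $B\subseteq[g]$ of known positions. Call $u\in(\{0,1\}^b)^g$ a *candidate* if
$$u_a=y_{G_a}\ \text{ for } a\in B,\qquad \sum_{a\notin B}c_{G_a}(u_a)\le r_p .$$
By the definition of a hint, there are at most $2^{r_p}$ candidates. Let $\varphi_p(G,h,B)=0$ if $y_G$ is a candidate and no other candidate has the same hash. Otherwise let $\varphi_p(G,h,B)=1$.

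For a signed measure $\nu$ on $\Omega$, define
$$\mathrm{load}_\nu(i)=m\sum_{(G,h)}\nu(G,h)\,|\{a:G_a=i\}|,$$
$$X_\nu(G,a)=\mathrm{load}_\nu(G_a)\quad(a\in[g]),\qquad X_\nu(G,0)=\nu(\Omega)-\sum_{a=1}^gX_\nu(G,a).$$
These are linear in $\nu$. Hence
$$\Psi_p(\nu_1,\dots,\nu_p)=\sum_{(G,h)}\nu_p(G,h)\sum_{a_1,\dots,a_{p-1}=0}^{g}\varphi_p\big(G,h,\{a_1,\dots,a_{p-1}\}\setminus\{0\}\big)\prod_{j<p}X_{\nu_j}(G,a_j)\tag{1}$$
is multilinear. Informally, $a_j$ is the position of $G$ that phase $j$ reveals, and $0$ means none.

Let $\mu_j$ be the empirical distribution of phase $j$ and let $U$ be uniform on $\Omega$. Then $\mathrm{load}_{\mu_j}=\mathrm{cnt}_j$ and $\mathrm{load}_U=\theta$. For $T\subseteq[p]$, let $\Psi_{p,T}$ be (1) with $\nu_j=\mu_j-U$ for $j\in T$ and $\nu_j=U$ otherwise. By multilinearity,
$$\Psi_p(\mu_1,\dots,\mu_p)=\sum_{T\subseteq[p]}\Psi_{p,T}.\tag{2}$$

Put $\eta=\alpha2^{-M-2}$. **Test $T$ fires** if $|\Psi_{p,T}|>\eta$ for some $p$ with $\max T\le p\le M$. The test depends only on the keys in $T$. It runs in polynomial time because $2^{gb}$ and $|\Omega|$ are polynomial.

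*Proof of part 2.* Fix $k\in T\subseteq[p]$. Let $f(\omega)$ be obtained from $\Psi_{p,T}$ by replacing its $k$th argument with the point mass $\delta_\omega$. The table of $f$ can be computed without $\kappa_k$, and
$$\Psi_{p,T}=\mathbb E_{\mu_k}f-\mathbb E_Uf .$$

To bound $f$, expand it into at most $2^M$ terms in which every other argument is $\mu_j$ or $U$. By (R1), each such argument satisfies $\sum_a|X_{\nu_j}(G,a)|\le1+2g\lambda$. If $k=p$, each term is therefore at most $(1+2g\lambda)^{p-1}$ in absolute value. If $k<p$ and $\omega=(G',h')$, the same bound follows from
$$\sum_{(G,h)}\nu_p(G,h)\sum_{a=0}^g|X_{\delta_\omega}(G,a)|\le1+2\sum_{a'=1}^g\mathrm{load}_{\nu_p}(G'_{a'})\le1+2g\lambda .$$

Thus $|f|\le2^M(1+2g\lambda)^{M-1}\le\eta\lambda^M$. Apply Lemma 5.2 to $f/(\eta\lambda^M)$. The resulting list contains every $\kappa_k$ with $|\Psi_{p,T}|>\eta$. Take the union over $p$ and keep the keys for which the test fires. ∎

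### 5.4 Decoding without one phase

**Lemma 5.4.** *If $c(y)\le\rho n$, then $\Psi_{p,\emptyset}\le\alpha/4$.*

*Proof.* With all arguments equal to $U$, expression (1) is the probability that $\varphi_p(G,h,B)=1$ in the following experiment. The cell is uniform. Independently, each $a_j$ equals any given position with probability $\theta$, and equals $0$ otherwise. The set $B$ consists of the nonzero $a_j$.

Let $R=\sum_{a\notin B}c_{G_a}(y_{G_a})$. Its mean is at most $gb\rho(1-\theta)^{p-1}$. Its $g$ terms have nonpositive covariances, because $(1-2\theta)^{p-1}\le(1-\theta)^{2(p-1)}$. So its variance is at most $g(b+1)^2\le4gb^2$. Chebyshev's inequality gives
$$\Pr[R>r_p]\le4/(\alpha^2g)\le\alpha/8 .$$
Any other candidate has the same hash as $y_G$ with probability $2^{-\ell_p}$ over $h$. Collisions therefore add at most $2^{r_p-\ell_p}\le\alpha/8$. ∎

*Proof of part 3.* The decoder $\mathsf{Dec}_k$ processes the phases $p\ne k$ in increasing order. In each cell it treats the blocks already recovered as known, and searches for a candidate with the right hash. If there is none, it takes an arbitrary value. It then corrects the results using the phase's syndrome. At the end it fills in the missing blocks from $S_0y$.

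Assume that all earlier phases other than $k$ were recovered exactly. Let $B(G)$ be the set of positions of $G$ covered by phases $1,\dots,p-1$. Let $\psi(G,h)$ be the inner sum of (1) at $\nu_j=\mu_j$. The weights in that sum add up to $1$, and their absolute values add up to $W_p(G)$.

- If $W_p(G)=1$, every $t_j(G)$ with $j<p$ is at most $1$. Exactly one weight is then nonzero, and $\psi(G,h)=\varphi_p(G,h,B(G))$.
- Otherwise $W_p(G)\ge3$, and $\psi(G,h)\ge-(W_p(G)-1)/2$.

In both cases
$$\varphi_p(G,h,B(G))\le\psi(G,h)+W_p(G)-1 .$$

Unless $t_k(G)>0$, the decoder knows exactly the positions $B(G)$. No test fires, so (2), Lemma 5.4, (R2) and (R3) bound the fraction of wrongly decoded cells by
$$\Psi_p(\mu_1,\dots,\mu_p)+\frac\alpha8+\frac\alpha8\le\frac\alpha4+2^M\eta+\frac\alpha4<\alpha .$$
The syndrome corrects these cells, which completes the induction. By (R4), $S_0y$ supplies the remaining blocks. ∎

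## 6 Universal Recoverable Signatures

### 6.1 Construction and security

**Theorem 6.1.** *Assume iO and LWE. For all constants $\rho\in(0,1)$, $\varepsilon>0$ and $d\ge1$, and every polynomial $n\ge\lambda$, there is a $(\rho,d)$-universal signature scheme with signatures of at most $(\rho+\varepsilon)n$ bits.*

Shrink $\varepsilon$ so that $\rho+\varepsilon<1$. Put $\rho'=\rho+\varepsilon/3$ and $b=\lceil6(d+1)\varepsilon^{-1}\log n\rceil$. By Lemma 3.4, an automaton as in the robustness condition gives a hint with $c(y)\le\rho'n$. We use Theorem 5.1 with parameters $\rho'$ and $\varepsilon/3$.

We may assume $n\ge\lambda^C$ for a constant $C$ of our choice. Otherwise, run the scheme with the polynomially related security parameter $\lfloor n^{1/C}\rfloor$.

**Key generation.** Sample the tables, $\mathsf{OW}$, a collision-resistant $\mathsf{Hash}$, a reference string, ordinary signature keys, and encryption key pairs $(\mathsf{ek}_k,\mathsf{dk}_k)$ for $k\in[M]$. Publish the public parts and $\widetilde D=\mathsf{iO}(D_1)$, with $D_1$ defined below.

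**Signing.** Put $z_0=S_0y$. For each $k$, choose fresh $\kappa_k,\tau_k\in\{0,1\}^\lambda$ and compute
$$\mathsf{ct}_k=\mathsf{Enc}(\mathsf{ek}_k,(\kappa_k,\tau_k)),\qquad\mathsf{lock}_k=\mathsf{OW}(\kappa_k),\qquad z_k=S_k^{\kappa_k}y\oplus\mathsf{Pad}(\tau_k).\tag{3}$$
Let $\pi$ be a proof that (3) holds for all $k$. Its statement is $(y,(\mathsf{ct}_k,\mathsf{lock}_k,z_k)_k)$, and its witness consists of the $\kappa_k$, the $\tau_k$ and the encryption coins. Let $\mathbf s=(z_0,(\mathsf{ct}_k,\mathsf{lock}_k,z_k)_k,\pi)$. Output $(\mathbf s,\mathsf{Hash}(y))$ together with an ordinary signature on this pair.

**Recovery.** Verify the ordinary signature, compute the hint $c$ from $\Gamma$, and let $y=\widetilde D(\mathbf s,c)$. Output $y$ if its hash matches and $\Gamma$ accepts it. In every other case output $\bot$.

> **Circuit $D_k(\mathbf s,c)$.** It contains $\mathsf{dk}_j$ only for $j\ne k$, and outputs $\bot$ if any step fails.
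>
> 1. Check that $c$ is a hint. For $j\ne k$, decrypt $\mathsf{ct}_j$ and remove the pad from $z_j$.
> 2. Run $\mathsf{Dec}_k$ to obtain $y$.
> 3. Check that $S_0y=z_0$, that $c(y)\le\rho'n$, and that $\pi$ verifies with $y$.
> 4. For each nonempty $T\not\ni k$, check that test $T$ does not fire.
> 5. For each $T\ni k$, list the values of the $k$th key that make test $T$ fire. Check that $\mathsf{OW}$ maps none of them to $\mathsf{lock}_k$.
> 6. Output $y$.

All $D_k$ are padded to the same size.

**Lemma 6.2.** *With overwhelming probability over key generation, $D_1,\dots,D_M$ compute the same function. If $\mathbf s$ was honestly computed from $y$, $c(y)\le\rho'n$ and no test fires, then the output is $y$.*

*Proof.* Assume that the tables satisfy Theorem 5.1, that $\mathsf{OW}$ is injective, and that no false statement has a proof. Fix any input in which $c$ is a hint. Call $y$ *admissible* if it passes step 3 and no test fires under the keys inside the ciphertexts. Passing step 3 implies (3), so these keys are well defined.

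For a string that passes step 3, injectivity shows that steps 4 and 5 succeed exactly when no test fires. So every string output by $D_k$ is admissible.

Conversely, let $y$ be admissible. By (3), the unpadded strings are its true sketches. By part 3 of Theorem 5.1, every $D_k$ obtains $y$ in step 2 and then outputs it. Hence there is at most one admissible string. Every $D_k$ outputs it if it exists, and outputs $\bot$ otherwise. ∎

*Proof of Theorem 6.1.* **Length.** The relation (3) has depth and witness length $\lambda^{O(1)}$, with an exponent independent of $C$. By Fact 4.1, everything other than $z_0,\dots,z_M$ takes $o(n)$ bits for large $C$. The $z_k$ take at most $(\rho+2\varepsilon/3)n$ bits.

**Unforgeable recovery.** Suppose recovery outputs $y'$. By strong unforgeability, the oracle returned $\sigma$ on some message $y$. The hashes of $y$ and $y'$ agree, so $y=y'$ by collision resistance. Membership in $\mathcal L(\Gamma)$ is checked directly.

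**Robust recovery.** By a union bound, it suffices to treat the $i$th signing query for a fixed $i$. All other queries are answered by the honest algorithm in every hybrid. That algorithm needs no decryption key.

Let $y$ be the message of the $i$th query and let $c$ be the hint computed from the adversary's automaton. Let $\mathsf{Fire}_k$ be the event that some test $T\ni k$ fires on $y$, $c$ and the keys of that query. By Lemma 6.2, it suffices to show that each $\mathsf{Fire}_k$ has negligible probability. The experiment can check this event efficiently. Consider the following cumulative changes.

1. Publish $\mathsf{iO}(D_k)$ in place of $\mathsf{iO}(D_1)$. This is indistinguishable by Lemma 6.2.
2. Simulate the reference string and the proof in query $i$. This is indistinguishable by zero knowledge.
3. In query $i$, let $\mathsf{ct}_k$ encrypt zeros. Neither $\mathsf{dk}_k$ nor the encryption coins are used elsewhere, so semantic security applies.
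4. In query $i$, replace $\mathsf{Pad}(\tau_k)$ by a uniform string. The key $\tau_k$ is used nowhere else, so pseudorandomness applies.

Now $z_k$ is uniform, and the adversary's view depends on $\kappa_k$ only through $\mathsf{OW}(\kappa_k)$. An inverter places its challenge in $\mathsf{lock}_k$ and runs the experiment. It then computes the lists from part 2 of Theorem 5.1 for all $T\ni k$. Whenever $\mathsf{Fire}_k$ occurs, one of these lists contains the preimage. So $\mathsf{Fire}_k$ has negligible probability. ∎

### 6.2 Instantiating signatures and watermarks

**Corollary 6.3.** *Assume iO and LWE. Let $\Phi$ be finite-state with $\log V_\Phi\le\rho n$ for a constant $\rho<1$. For every constant $\varepsilon>0$ there is a $\Phi$-recoverable scheme with $(\rho+\varepsilon)n$-bit signatures.*

*Proof.* Run universal recovery on $\Gamma_\zeta$. ∎

For Hamming or edit distance, the automaton stores its position in $\zeta$ and the number of edits so far. For Euclidean distance on pixels of fixed precision, it stores its position, the current partial pixel and the running squared error. The table in Section 1.1 follows from the standard entropy bounds on ball sizes.

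For watermarking we use the composition theorem of [LSS26, Section 6.3]. It takes two ingredients:

- a $\Phi$-robust block steganography scheme for a model $Q$, with block size $n$ and message size $\ell$;
- a $\Phi$-recoverable scheme for $n$-bit messages with unique $\ell$-bit signatures.

It yields an undetectable recoverable watermark for $Q$ that is $(\mathsf{EBC}[\Phi,n],2n,n)$-robust and $(\mathsf{EBC}[\Phi,n],n)$-unforgeable. Here $\mathsf{EBC}$ denotes blockwise closeness to consecutive blocks of a response. Uniqueness holds whenever it is hard to obtain the same signature on two different messages. Our signatures have this property because they contain $\mathsf{Hash}(y)$.

**Corollary 6.4.** *Under the hypotheses of Corollary 6.3, any $\Phi$-robust block steganography scheme for $Q$ with message size at least $(\rho+\varepsilon)n$ yields such a watermark, in the same secret-key or public-key setting.*

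## 7 Codes at Shannon Capacity

A *public-key code with frame numbers* has an encoder $\mathsf{Encode}(\mathsf{sk},i,\mathsf{msg})\in\{0,1\}^n$ and a decoder $\mathsf{Decode}(\mathsf{pk},i,\zeta)$. The adversary receives $\mathsf{pk}$. It adaptively chooses one message for each frame $i=1,2,\dots$ and sees the codewords. It wins if it finds $i$ and a word $\zeta$ within distance $\delta n$ of the $i$th codeword such that $\mathsf{Decode}(\mathsf{pk},i,\zeta)$ is not the $i$th message.

**Theorem 7.1.** *Assume iO and LWE. For all constants $\delta\in(0,1/2)$ and $0<\varepsilon<1-H(\delta)$, there is such a code of rate $1-H(\delta)-\varepsilon$, with polynomial-time algorithms, against which every adversary wins with negligible probability.*

*Proof.* We first handle one frame. The encoder chooses a word whose sketch is prescribed up to a short header. The header is read from hidden *pilot* positions.

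**Parameters.** Let $\gamma=(1/2-\delta)/2$, $J=\lceil1/\gamma\rceil$ and $\beta=\min\{\gamma/2,\varepsilon/4\}$. Split $[n]$ into $J$ equal segments. If there are at most $\delta n$ errors, at least two segments have error rate at most $1/2-\gamma$. Call these segments *light*.

Let $\mathcal C$ be a binary code of length $n$ and constant rate $r_0>0$ that is efficiently list-decodable from a $1/2-\gamma\beta/(4J)$ fraction of errors [GS00]. Put
$$\varepsilon'=\min\{r_0/4,\varepsilon/8\},\qquad\rho=H(\delta)+\varepsilon',\qquad w=\lceil2\varepsilon'n\rceil .$$
Use Theorem 5.1 with parameters $\rho$ and $\varepsilon'$. Choose $b$ so that Lemma 3.4 gives cost at most $\rho n$ throughout any Hamming ball of radius $\delta n$. As before, assume $n\ge\lambda^C$.

**Pilots.** For $j\in[J]$, an extra key $\kappa_{M+j}$ samples $m_1$ positions of segment $j$ by Lemma 5.2. Here $m_1$ is the largest multiple of $q$ not exceeding $\beta n/J$. Let $P_j$ be the set of sampled positions.

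The expected number of repeats is at most $\beta m_1/2$. By McDiarmid's inequality and a union bound, $|P_j|\ge(1-\beta)m_1$ for all keys with overwhelming probability.

The $j$th *pilot test* fires on an error vector if the sampled error rate differs from that of segment $j$ by more than $\gamma/4$. It is listable by Lemma 5.2.

**Encoding.** Key generation is as in Section 6, with $M+J$ keys. It also fixes all $\kappa_k,\tau_k$, gives them and the encryption coins to the sender, and publishes all $\mathsf{ct}_k,\mathsf{lock}_k$. Finally it publishes uniform binary matrices $Z_0,\dots,Z_M$ and $A$, where $A$ has $\lfloor(1-H(\delta)-\varepsilon/2)n\rfloor$ rows.

The *payload* is the message with an ordinary signature, padded to that many bits. The encoder samples a uniform solution $(y,v)\in\mathbb F_2^n\times\mathbb F_2^w$ of
$$\begin{aligned}S_0y\oplus Z_0v&=0,\\ S_k^{\kappa_k}y\oplus Z_kv&=\mathsf{Pad}(\tau_k)&&(k\in[M]),\\ y|_{P_j}&=\mathsf{Pad}(\tau_{M+j})|_{P_j}&&(j\in[J]),\\ A(y,v)&=\text{payload}.\end{aligned}\tag{4}$$
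It computes a short proof $\pi$ that the two middle lines hold, for keys consistent with the ciphertexts and locks. The codeword is $y\oplus\mathcal C(v,\pi)$. The header $(v,\pi)$ fits because $w+o(n)\le r_0n$.

**The system has full row rank with overwhelming probability.** Let $S$ stack the sketch maps. Fix a set $I$ of $\lfloor\rho n\rfloor-N$ coordinates outside the pilots, with $e_i$ of them in block $i$. Define a hint by $c_i(u)=e_i+1$ if $u$ is supported in $I$, and $c_i(u)=b+1$ otherwise. Every vector supported in $I$ has cost at most $\rho n$.

For each such vector, listability shows that a test fires with probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$ over $\kappa_1,\dots,\kappa_M$. By Markov's inequality, with overwhelming probability more than half of these vectors are decoded from their sketches. Since $S$ is linear, its columns in $I$ are then independent.

The number of rows of $S$ exceeds $|I|$ by at most $\varepsilon'n+N+1\le w-\lambda$. So the $w$ random columns complete the rank of the first two lines of (4), except with probability $2^{-\lambda}$. The pilot rows are distinct unit vectors that vanish on $I$ and on $v$, so they are independent of these lines. Finally, (4) has at most $n$ rows and $n+w$ columns. The random rows of $A$ therefore preserve independence, except with probability $2^{-w}$.

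**Decoding.** For $k\in[M+J]$, the circuit $D_k(\zeta)$ decrypts all keys except the $k$th and proceeds as follows.

1. For each available $P_j$, remove the pad from $\zeta|_{P_j}$. Fill the other positions once with zeros and once with ones, and list-decode $\mathcal C$.
2. For each header $(v,\pi)$ found, put $\zeta'=\zeta\oplus\mathcal C(v,\pi)$ and let $c$ be the hint for the ball around $\zeta'$. Recover $y$ from the sketches given by (4), using $\mathsf{Dec}_k$, or $\mathsf{Dec}_1$ if $k>M$.
3. Keep $(y,v,\pi)$ if the first line of (4) holds, $\pi$ verifies, $y$ is within distance $\delta n$ of $\zeta'$, and no test fires. Pilot tests are applied to $y\oplus\zeta'$. Tests involving key $k$ are evaluated through $\mathsf{lock}_k$, as before.
4. Output the sorted set of payloads $A(y,v)$.

The public key contains $\mathsf{iO}(D_1)$. The decoder runs it and returns a message whose signature verifies.

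These circuits are equivalent with overwhelming probability. To see this, take any triple that satisfies the conditions of step 3. By soundness it satisfies the first three lines of (4). Each $D_k$ has the pilots of at least one light segment. There, correct pilots outnumber wrong ones by at least
$$(1-\beta)m_1-2(1/2-3\gamma/4)m_1\ge\gamma m_1 .$$
One of the two fillings thus agrees with $\mathcal C(v,\pi)$ on at least $n/2+\gamma m_1/2$ positions, which suffices for list decoding. So step 1 finds the header, and step 2 finds $y$ by Theorem 5.1. Every $D_k$ therefore keeps the same triples.

**Security.** The honest triple is kept unless a test fires on it. No other message carries a valid signature, except with negligible probability. It remains to bound the probability that a test involving key $k$ fires.

Apply the four changes from the proof of Theorem 6.1. The $k$th pad is now uniform and independent of the payload. Since (4) has full row rank, $(y,v)$ is uniform among the solutions of the equations that do not involve key $k$. It can therefore be sampled without $\kappa_k$. The same inverter as before shows that the test fires with negligible probability.

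**Many frames.** Derive the key-generation coins of frame $i$ from a puncturable pseudorandom function. Publish an obfuscation of the circuit that maps $i$ to the public key of frame $i$. For security, guess the attacked frame, hardwire its public key, puncture the function there, and replace its coins by uniform ones [SW14]. The punctured key suffices to encode all other frames, so the one-frame result applies. ∎

## A Lower Bounds

The first bound is the counting argument that [LSS26, Appendix B] gives for sketches, restated for signatures.

**Proposition A.1.** *A $\Phi$-recoverable scheme with $\ell$-bit signatures has $\ell\ge\log V_\Phi-1$.*

*Proof.* Fix $\zeta$ with a ball of size $V_\Phi$. A non-uniform adversary can hardwire $\zeta$ and any $y$ in this ball, so each such $y$ is recovered with probability at least $1/2$. For a fixed public key and fixed recovery coins, recovery from $\zeta$ has at most $2^\ell$ possible outputs. Averaging gives $V_\Phi/2\le2^\ell$. ∎

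A language model $Q$ maps a prefix to the probability that the next bit is $1$.

**Proposition A.2.** *Let $w$ divide $n$. Suppose recovery makes at most $t$ oracle queries to an adversarially chosen, efficiently computable model $Q$. Suppose it returns the signed message with overwhelming probability whenever $Q$ gives that message probability at least $2^{-w}$. Then the signature length satisfies $\ell\ge n-(n/w)\log(t+1)-1$.*

*Proof.* Split $y$ into segments $y^1,\dots,y^{n/w}$. Let $Q'_j$ output $y^1,\dots,y^{j-1}$, then $w$ uniform bits, then zeros. Let $Q_j$ be the same, except that it continues with the rest of $y$ after any prefix beginning with $y^1,\dots,y^j$. Then $Q_j$ gives $y$ probability $2^{-w}$.

By a union bound and averaging, we can fix a public key and recovery coins for which at least $2^{n-1}$ messages $y$ have one signature that succeeds with every $Q_j$.

For such a pair, the runs with $Q_j$ and $Q'_j$ coincide until a query begins with $y^1,\dots,y^j$. So $y^j$ is the $j$th segment of a query or of the output in the run with $Q'_j$. That run depends only on the signature and the earlier segments. Hence $y$ is determined by its signature and $n/w$ indices in $[t+1]$, and $2^{n-1}\le2^\ell(t+1)^{n/w}$. ∎
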